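\documentclass[final]{siamltex}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\expn}{\operatorname{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal $L^2_T$-error bounds and the logarithmic cost of stability and passivity in time-limited model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited balanced truncation reduces a linear system on a finite interval $[0,T]$. It can destroy stability and passivity, and its $L^2_T$-error bound contains an exponential factor that depends on the system. We study how many states it takes to remove both defects. Let $\tau$ be the sum of the time-limited singular values beyond the first $r\geq 1$. Every linear time-invariant system has a time-invariant reduced model of order at most $128r$ whose error is at most an absolute constant times $\tau$. If an additional relative error $\varepsilon\leq 1/2$ is allowed, a model of order $O(r\log(r/\varepsilon))$ can be chosen asymptotically stable, with $\mathcal H_\infty$-norm no larger than the gain of the full model on $[0,2T]$. Alternatively, it can be chosen asymptotically stable and passive if the full model is passive. No constant depends on the system, on $T$, or on the numbers of inputs and outputs. For small $\varepsilon$, stability alone can require $\frac1{16}r\log(1/\varepsilon)$ states, so the order is optimal up to a constant factor when also $\varepsilon\leq 1/r$. We further show that no method achieves a universal constant at order exactly $r$.
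\end{abstract}

\section{Introduction}\label{secintro}

The spatial discretization of a partial differential equation typically produces a system that is too large for repeated simulation. Model order reduction replaces it by a reduced order model (ROM). Often the ROM has to be accurate for a limited time only, which can make it much smaller. It should nevertheless be stable, and it should be passive if the original system is, since otherwise it cannot safely be coupled to other components.\smallskip

We consider a real system $G$ of order $n$ with $m$ inputs and $p$ outputs,
\begin{align}\label{system}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t)+Du(t).
\end{align}
Neither stability nor minimality is assumed. All ROMs have the form (\ref{system}) as well. The impulse response is $h(t)=C\expn^{At}B$, and the gain on $[0,T]$ is
\begin{align*}
\|G\|_{[0,T]}:=\sup_{u\neq0}\|y\|_{L^2_T}/\|u\|_{L^2_T},\qquad L^2_T:=L^2(0,T).
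\end{align*}
We call $G$ \emph{passive on $[0,T]$} if $m=p$ and $\int_0^Tu^\top y\,dt\geq0$ for all $u$. It is \emph{passive} if this holds for all $T$. The time-limited Gramians of Gawronski and Juang \cite{gawronski} are
\begin{align*}
P_T:=\int_0^T\expn^{As}BB^\top\expn^{A^\top s}ds,\qquad Q_T:=\int_0^T\expn^{A^\top s}C^\top C\expn^{As}ds.
\end{align*}
The time-limited singular values $\sigma_{T,1}\geq\sigma_{T,2}\geq\ldots$ are the square roots of the eigenvalues of $P_TQ_T$, continued by zeros. They are also the singular values of the Hankel operator $\Gamma_T[h]$ on $L^2_T$ with kernel $h(t+s)$. We write
\begin{align*}
\tau_{T,r}:=\sum_{i>r}\sigma_{T,i}.
\end{align*}

For stable systems and $T=\infty$ there is a satisfactory theory. Balanced truncation (BT) gives a stable ROM of order at most $r$ with error at most $2\tau_{\infty,r}$ \cite{enns,glover}. Variants based on Riccati equations preserve passivity or a bound on the gain \cite{desai,opdenacker}.\smallskip

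For finite $T$, an $\mathcal H_2$-type bound for time-limited BT is given in \cite{redkue}. Redmann \cite{redmann} proved that the $L^2_T$-error is at most $2c_T\tau_{T,r}\|u\|_{L^2_T}$ for stable minimal systems, where
\begin{align*}
c_T=\exp\Big(\tfrac T2\max\big\{\|C\expn^{AT}Q_T^{-1/2}\|_2^2,\ \|B^\top\expn^{A^\top T}P_T^{-1/2}\|_2^2\big\}\Big).
\end{align*}
This factor tends to one as $T\to\infty$, but it can be very large on the short horizons for which the method is intended. Moreover, the ROM may be unstable. The modification of Gugercin and Antoulas \cite{gugercin} restores stability by enlarging the Gramians. Its bound is therefore no longer in terms of the $\sigma_{T,i}$, and in the experiments of \cite{kuerschner} it behaves much like unrestricted BT. This leaves two questions. Do the time-limited singular values by themselves guarantee an accurate ROM? If so, how much of the saving survives when the ROM has to be stable or passive?\smallskip

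Throughout, $c$ denotes a positive absolute constant that may change from line to line. Let $r\geq1$. Theorem \ref{thmuniversal} answers the first question by providing a ROM $\hat G$ of order at most $128r$ with $\|G-\hat G\|_{[0,2T]}\leq c\,\tau_{T,r}$. Theorem \ref{thmmain}, our main result, answers the second. For $0<\varepsilon\leq1/2$ it provides an asymptotically stable ROM with
\begin{align*}
\operatorname{order}(\hat G)\leq c\,r\log(r/\varepsilon),\qquad \|G-\hat G\|_{[0,T]}\leq c\,\tau_{T,r}+\varepsilon\|G\|_{[0,2T]}.
\end{align*}
One can require that $\|\hat G\|_{\mathcal H_\infty}\leq\|G\|_{[0,2T]}$. If $G$ is passive on $[0,2T]$, one can instead require that $\hat G$ be passive. Theorem \ref{thmlower} shows that for $\varepsilon\leq\min\{1/r,\expn^{-16}\}$ this order is optimal up to a constant factor, even if only stability is required. In the worst case, stability thus costs a logarithmic factor in the order, and passivity costs no more than that. Finally, Proposition \ref{propexact} shows that without additional states no method can replace $c_T$ by an absolute constant. The upper bounds are existence results, and their ROMs are not those of time-limited BT.\smallskip

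The first question is related to finite-interval versions of the Adamyan--Arov--Krein theorem \cite{aak}, see \cite{andersson,beylkin}. Structured low-rank approximations with logarithmic factors in the rank are known for scalar positive semidefinite Toeplitz and Hankel matrices \cite{kapralovT,kapralovH}. Theorem \ref{thmuniversal} needs no positivity, has no logarithmic factor, and covers matrix-valued kernels. Its proof uses Pontryagin's theorem in the manner of the continuation theory of Krein and Langer \cite{kreinlanger}. It also uses Rochberg's \cite{rochberg} division of a truncated kernel into a middle part and two ends. The second question is an approximate form of the partial stochastic realization problem, where a positive extension may need a larger order than an arbitrary one \cite{byrnes}. Our main tool for it is a splitting of a system that is passive for a finite time into a passive part with short memory and a nearly lossless part.

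\section{Reduced system and a universal error bound}\label{secuniversal}

Replacing $h(t)$ by $Th(Tt)$, we assume $T=1$ in all proofs. Intermediate systems may be complex, and passivity then refers to $\operatorname{Re}\int u^*y\,dt$. For matrix-valued functions, $L^1$-norms use the spectral norm $|\cdot|$ and $L^2$-norms use the Frobenius norm. The nuclear norm of an operator is $\|\cdot\|_*$, and $\cF f(\xi)=\int f(t)\expn^{-i\xi t}dt$.

A matrix function has \emph{order at most $n$} if it equals $C\expn^{At}B$ with $A\in\C^{n\times n}$. Its Hankel operators then have rank at most $n$, and its real part has a real realization of order $2n$. An \emph{exponential space} is a finite-dimensional space of vector-valued functions that is invariant under differentiation. If its dimension is $n$, it has the form $\{C\expn^{At}v:v\in\C^n\}$, so every matrix function with columns in it has order at most $n$. A \emph{Hermitian kernel} is a square matrix function with $z(-t)=z(t)^*$. Its \emph{operator on an interval $J$} is the integral operator on $L^2(J)$ with kernel $z(t-s)$.

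We first show that the dominant eigenspace of such an operator can be replaced by an exponential space.

\begin{lemma}\label{lemexp}
Let $\cZ$ be the operator of a Lipschitz continuous Hermitian kernel $z$ on a bounded interval $J$. Suppose that $\cZ$ has at most $n$ eigenvalues in $[\gamma,\infty)$, where $\gamma>0$. Then there is an exponential space $E$ with $\dim E\leq n$ such that $\langle\cZ w,w\rangle\leq\gamma\|w\|^2$ for all $w\perp E$ in $L^2(J)$.
\end{lemma}
\begin{proof}
After decreasing $\gamma$ slightly, $M:=\gamma I-\cZ$ is boundedly invertible and has $\kappa\leq n$ negative eigenvalues. The operator $\cZ'$ with kernel $z'(t-s)$ is bounded and skew-adjoint. Hence
\begin{align*}
Lw:=i(\gamma w'-\cZ'w)=i(Mw)'
\end{align*}
is self-adjoint on the periodic functions in $H^1(J)$. Let $\mathcal N$ be the subspace from Lemma \ref{lempontryagin} and put $E:=M\mathcal N$. Since $L\mathcal N\subset M\mathcal N$, the space $E$ is invariant under differentiation.

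Suppose that $w\perp E$ and $\langle Mw,w\rangle<0$. Then $w\notin\mathcal N$, and the form $\langle M\cdot,\cdot\rangle$ is nonpositive on the space $\mathcal N+\C w$ of dimension $\kappa+1$. This is impossible.
\end{proof}

The next lemma turns a forced trajectory into a function of low order. It requires no bound on $A$.

\begin{lemma}\label{lemforced}
Let $J$ be an interval of length $\ell\leq1$. Let $\cO(t)=C\expn^{At}$, $A\in\C^{n\times n}$, satisfy $\|\cO v\|_{L^2(J)}\leq|v|$ for all $v\in\C^n$. For every $f\in L^2(J;\C^{n\times m})$ there are a solution $x$ of $x'=Ax+f$ on $J$ and a function $e$ of order at most $2n$ such that
\begin{align*}
\|\cO(t)x(s)-e(t+s)\|_{L^2(J\times J)}\leq3\|f\|_{L^2(J)}.
\end{align*}
\end{lemma}
\begin{proof}
By translation, let $J=[0,\ell]$. Assume first that $A$ has no eigenvalue on the imaginary axis. For $d\in L^2(\R;\C^n)$, the equation $x'=Ax+d$ then has a unique solution $x_d=\Phi*d$ in $L^2(\R)$. The Green's function $\Phi$ decays exponentially and has bounded variation. Variation of constants gives
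\begin{align*}
Cx_d(t+s)-\cO(t)x_d(s)=\int_0^t\cO(t-\theta)d(s+\theta)\,d\theta.
\end{align*}
By Minkowski's inequality, we obtain for every $s$ that
\begin{align}\label{local}
\|Cx_d(\cdot+s)-\cO x_d(s)\|_{L^2(J)}\leq\int_0^\ell|d(s+\theta)|\,d\theta\leq\|d\|_{L^2(s,s+\ell)}.
\end{align}
Define $Yd:=Cx_d|_{[0,2\ell]}$. Taking $s=0$ and $s=\ell$ in (\ref{local}) shows that $Y$ is the sum of a contraction and an operator of rank at most $2n$. So $YY^*$ has at most $2n$ eigenvalues larger than one. It is the operator on $[0,2\ell]$ of the Lipschitz continuous Hermitian kernel $\int_\R C\Phi(t+\theta)\Phi(\theta)^*C^*d\theta$. Lemma \ref{lemexp} with $\gamma=2$ gives an exponential space of dimension at most $2n$ whose orthogonal projection $\Pi$ satisfies $\|(I-\Pi)Y\|\leq\sqrt2$.

Extend $f$ by zero and set, column by column, $x:=x_f$ and $e:=\Pi Yf$. Together with (\ref{local}), this proves the claim with the constant $1+\sqrt2$.

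For general $A$, apply this to $A-\nu I$ and $\expn^{-\nu s}f(s)$ with a small $\nu>0$. The hypothesis on $\cO$ is preserved. Multiplying the resulting $x(s)$ by $\expn^{\nu s}$ and $e(t)$ by $\expn^{\nu t}$ changes the constant by at most the factor $\expn^{2\nu}$.
\end{proof}

We now approximate $h$ away from the ends of $[0,2]$.

\begin{lemma}\label{lemmiddle}
Let $r\geq1$ and $\tau:=\tau_{1,r}>0$. There is a function $h_1$ of order at most $12r$ with $\|h-h_1\|_{L^2(1/4,7/4)}\leq c\,\tau/\sqrt r$.
\end{lemma}
\begin{proof}
Let $\Gamma:=\Gamma_1[h]$ and $\gamma:=\tau/r$, so that $\sigma_{1,2r+1}<\gamma$. Consider the Hermitian kernel
\begin{align*}
z(t)=\begin{bmatrix}0&h(1+t)^*\\h(1-t)&0\end{bmatrix}.
\end{align*}
The lower left block of its operator on $[0,1]$ is $u\mapsto(\Gamma u)(1-\cdot)$. Hence its nonzero eigenvalues are the nonzero numbers $\pm\sigma_{1,i}$. Take $E$ from Lemma \ref{lemexp}. Let $E_2$ consist of the upper components of its elements, and let $E_1$ consist of the lower components composed with $t\mapsto1-t$. Both are exponential spaces of dimension at most $2r$. For $u\perp E_2$ and $v\perp E_1$ we have $2\operatorname{Re}\langle\Gamma u,v\rangle\leq\gamma(\|u\|^2+\|v\|^2)$.

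Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $E_1,E_2$. It follows that the singular values of $(I-\Pi_1)\Gamma(I-\Pi_2)$ are at most $\min\{\gamma,\sigma_{1,i}\}$. Its kernel $k$ therefore satisfies $\|k\|_{L^2}^2\leq r\gamma^2+\gamma\tau=2\tau^2/r$. Choose $\cO(t)=C_1\expn^{A_1t}$ and $\cR(s)=\expn^{A_2s}B_2$ such that the columns of $\cO$ and $\cR^*$ are bases of $E_1$ and $E_2$. Then, with smooth functions $a$, $b$ and $k$,
\begin{align}\label{twosided}
h(t+s)=\cO(t)b(s)+a(t)\cR(s)+k(t,s),\qquad t,s\in[0,1].
\end{align}

Fix $\varphi\in C_c^\infty(-\frac1{16},\frac1{16})$ with integral one and let $J:=[\frac1{16},\frac{15}{16}]$. We evaluate (\ref{twosided}) at $(t+\theta,s-\theta)$ and integrate against $\varphi(\theta)$. The left side does not change. The right side keeps its form, because $\cO(t+\theta)=\cO(t)\expn^{A_1\theta}$ and $\cR(s-\theta)=\expn^{-A_2\theta}\cR(s)$. Hence (\ref{twosided}) holds on $J\times J$ with new functions $a,b,k$. An integration by parts in $\theta$ shows that now
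\begin{align}\label{smoothk}
\|k\|_{L^2(J\times J)}+\|(\partial_t-\partial_s)k\|_{L^2(J\times J)}\leq c\,\tau/\sqrt r.
\end{align}
We change the two bases so that they are orthonormal in $L^2(J)$, and define
\begin{align*}
\Delta:=\int_J(b'-A_1b)\cR^*ds,\qquad f:=b'-A_1b-\Delta\cR,\qquad g:=a'-aA_2-\cO\Delta.
\end{align*}
Applying $\partial_t-\partial_s$ to (\ref{twosided}) yields $\cO(t)f(s)-g(t)\cR(s)=(\partial_t-\partial_s)k$. The two terms on the left are orthogonal in $L^2(J\times J)$, since $\int_Jf\cR^*ds=0$. Thus $\|f\|_{L^2(J)}+\|g\|_{L^2(J)}\leq c\,\tau/\sqrt r$.

Apply Lemma \ref{lemforced} to $(\cO,f)$ and to $(\cR^*,g^*)$. We obtain solutions of $b_1'=A_1b_1+f$ and $a_1'=a_1A_2+g$, and functions $e_1,e_2$ of order at most $4r$, with
\begin{align*}
\|\cO(t)b_1(s)-e_1(t+s)\|_{L^2(J\times J)}+\|a_1(t)\cR(s)-e_2(t+s)\|_{L^2(J\times J)}\leq c\,\tau/\sqrt r.
\end{align*}
The remainders $a_0:=a-a_1$ and $b_0:=b-b_1$ satisfy
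\begin{align*}
\begin{bmatrix}\cO&a_0\end{bmatrix}'=\begin{bmatrix}\cO&a_0\end{bmatrix}A_0,\qquad
\begin{bmatrix}b_0\\\cR\end{bmatrix}'=A_0\begin{bmatrix}b_0\\\cR\end{bmatrix},\qquad
A_0:=\begin{bmatrix}A_1&\Delta\\0&A_2\end{bmatrix}.
\end{align*}
Consequently, $\cO(t)b_0(s)+a_0(t)\cR(s)=e_0(t+s)$ for a function $e_0$ of order at most $4r$. With $h_1:=e_0+e_1+e_2$, we conclude from (\ref{twosided}) and (\ref{smoothk}) that $\|(h-h_1)(t+s)\|_{L^2(J\times J)}\leq c\,\tau/\sqrt r$. The claim follows because $1_J*1_J\geq\frac18$ on $[\frac14,\frac74]$.
\end{proof}

What remains at each end of $[0,2]$ is an infinite-horizon problem. This leads to the first error bound.

\begin{theorem}\label{thmuniversal}
For every system (\ref{system}), every $T>0$ and every $r\geq1$, there is a real ROM $\hat G$ of order at most $128r$, with feedthrough $D$ and impulse response $\hat h$, such that
\begin{align*}
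\|G-\hat G\|_{[0,2T]}\leq\|h-\hat h\|_{L^1(0,2T)}\leq c\,\tau_{T,r}.
\end{align*}
\end{theorem}
\begin{proof}
The first inequality is Young's inequality. Let $\tau:=\tau_{1,r}$. If $\tau=0$, a minimal realization of $G$ has order at most $r$. Otherwise let $e:=h-h_1$ with $h_1$ from Lemma \ref{lemmiddle}.

The operator $\Gamma_1[e]$ is within nuclear distance $\tau$ of an operator of rank at most $13r$. The same holds for the block obtained by restricting its kernel to a rectangle in $[0,1]^2$. If $\frac14\leq t+s\leq\frac74$ on this rectangle, the block also has Hilbert--Schmidt norm at most $c\,\tau/\sqrt r$. Its nuclear norm is then at most
\begin{align}\label{blocks}
\sqrt{13r}\cdot c\,\tau/\sqrt r+\tau\leq c\,\tau.
\end{align}
Fix $\chi\in C_c^\infty(\R)$ with $0\leq\chi\leq1$, $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. By Fourier inversion, multiplying a kernel by $\chi(t+s)$ increases its nuclear norm by at most the factor $\|\cF\chi\|_{L^1}/2\pi$. The kernel of $\Gamma_\infty[\chi e]$ is supported in the union of
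\begin{align*}
[0,\tfrac14]^2,\qquad[\tfrac14,1]\times[0,\tfrac34],\qquad[0,\tfrac14]\times[\tfrac14,1].
\end{align*}
On the first rectangle $\chi(t+s)=1$, and (\ref{blocks}) applies to the other two. Hence $\Gamma_\infty[\chi e]$ is within nuclear distance $c\,\tau$ of an operator of rank at most $13r$. Lemma \ref{lemaak} gives a function $h_2$ of order at most $26r$ with $\|\chi e-h_2\|_{L^1(0,\infty)}\leq c\,\tau$.

The Hankel operator of $e(2-\cdot)$ on $[0,1]$ is the reflection of $\Gamma_1[e]$. The same argument therefore gives $h_3$ of order at most $26r$ with $\|\chi\,e(2-\cdot)-h_3\|_{L^1(0,\infty)}\leq c\,\tau$. On $[0,2]$, the remaining part $(1-\chi-\chi(2-\cdot))e$ is supported in $[\frac12,\frac32]$, so its $L^1$-norm is at most $c\,\tau$ by Lemma \ref{lemmiddle}. The function $h_1+h_2+h_3(2-\cdot)$ has order at most $64r$, and we let $\hat h$ be its real part.
\end{proof}

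\begin{remark}
Up to a reflection, $\Gamma_T[h]$ maps inputs on $[0,T]$ to outputs on $[T,2T]$. Hence every ROM of order $r$ satisfies $\|G-\hat G\|_{[0,2T]}\geq\sigma_{T,r+1}$. As in the classical theory, the same singular values therefore bound the best possible error from below and from above.
\end{remark}

\section{Stable and passive reduced systems}\label{secpassive}

The ROM of Theorem \ref{thmuniversal} may be unstable, but it is accurate on a longer interval than required. We use this margin to enforce passivity. The first lemma approximates a positive kernel of small numerical rank by a lossless system.

\begin{lemma}\label{lemlossless}
Let $z$ be a smooth Hermitian kernel whose operator $\cZ$ on $J:=[-\frac18,\frac98]$ is positive semidefinite, with eigenvalues $\lambda_1\geq\lambda_2\geq\ldots$. Let $\gamma>\lambda_{N+1}$ and $\delta^2:=\sum_i\min\{\lambda_i,\gamma\}$. Then there are a skew-Hermitian matrix $\hat X$ of size at most $N$ and a matrix $\hat V$ such that
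\begin{align*}
|z(t)-\hat V^*\expn^{-\hat Xt}\hat V|\leq c\,\delta\sqrt{\tr\cZ},\qquad t\in[0,1].
\end{align*}
\end{lemma}
\begin{proof}
By Lemma \ref{lemkrein}, $z(t-s)=\cR(t)^*\cR(s)$ on $J\times J$, where $\cR(s)=\expn^{Xs}V$ and $X$ is skew-adjoint. Since $z$ is smooth, $V$ maps into the domain of $X$. Take $E$ from Lemma \ref{lemexp} and let $\Pi$ be its orthogonal projection. Splitting $u=\Pi u+(I-\Pi)u$ in $\int_J\cR u\,ds$ gives
\begin{align*}
\cR(s)=\Xi_0\expn^{A_0s}B_0+k(s),\qquad\|k\|_{L^2(J)}^2=\tr\big((I-\Pi)\cZ(I-\Pi)\big)\leq\delta^2.
\end{align*}
Here $A_0$ has size at most $N$, and $\Xi_0$ maps into the domain of $X$. Fix $\varphi\in C_c^\infty(-\frac18,\frac18)$ with integral one, and put
\begin{align*}
\Xi:=\int\varphi(\theta)\expn^{-X\theta}\Xi_0\expn^{A_0\theta}d\theta,\qquad x(s):=\Xi\expn^{A_0s}B_0.
\end{align*}
For $s\in[0,1]$ we have
\begin{align*}
\cR(s)-x(s)=\expn^{Xs}\int_J\varphi(\theta-s)\expn^{-X\theta}k(\theta)\,d\theta.
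\end{align*}
As $\cR'=X\cR$, this implies $|\cR(s)-x(s)|+|x'(s)-Xx(s)|\leq c\,\delta$.

Let the columns of $U$ be an orthonormal basis of the range of $\Xi$, and set $\hat X:=U^*XU$ and $\hat V:=U^*V$. Then $x=U\xi$ with $|\xi'-\hat X\xi|\leq c\,\delta$ and $|\xi(0)-\hat V|\leq c\,\delta$. Since $\expn^{\hat Xs}$ is unitary, we obtain $|\cR(s)-U\expn^{\hat Xs}\hat V|\leq c\,\delta$ on $[0,1]$. It remains to use $z(t)=\cR(t)^*V$ and $|V|^2\leq\tr z(0)\leq\tr\cZ$.
\end{proof}

A passive system of low order need not have a kernel of small numerical rank. However, it can be split into such a kernel and a passive system with short memory. For $m=p$, let $z$ be the Hermitian kernel with $z(t)=h(t)$ for $t>0$. For compactly supported $u,v\in L^2(\R;\C^m)$ we define
\begin{align*}
\mathcal Gu:=(D+D^*)u+z*u,\qquad[u,v]:=\langle\mathcal Gu,v\rangle.
\end{align*}
This form is Hermitian and translation invariant. Passivity on $[0,T]$ means that it is nonnegative on $L^2_T$.

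\begin{lemma}\label{lemsplit}
Let $G$ have order $n\geq1$, and suppose that $\varepsilon\|u\|^2\leq[u,u]\leq3\|u\|^2$ on $L^2(0,2)$ for some $\varepsilon>0$. Let $j$ be an odd positive integer, $N:=36nj$ and $\gamma:=3\cdot2^{-j}$. Then $z=z_1+z_2$ on $(-\frac32,\frac32)$, where $z_1$ and $z_2$ are locally square integrable Hermitian kernels with the following properties.
\begin{itemize}
\item[(a)] The operator of $z_1$ on an interval of length $\frac32$ is positive semidefinite, and its eigenvalues satisfy
\begin{align}\label{eigs}
\lambda_{N+1}<\gamma,\qquad\sum_i\lambda_i\leq2N,\qquad\sum_i\min\{\lambda_i,\gamma\}\leq\gamma N.
\end{align}
\item[(b)] The kernel $z_2$ is supported in $[-\frac14,\frac14]$, and the system with feedthrough $D$ and impulse response $z_2|_{(0,\infty)}$ is passive.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Local projections.} Let $\eta:=1/(4j)$. For an interval $W$ of length at most $\eta$, put
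\begin{align*}
\mathcal V_W:=\Big\{v\in L^2(W):\ \int_W\expn^{-As}Bv(s)\,ds=0,\ \int_W\expn^{A^*s}C^*v(s)\,ds=0\Big\}.
\end{align*}
This space has codimension at most $2n$ in $L^2(W)$. For $v\in\mathcal V_W$, the function $\mathcal Gv$ vanishes outside $W$. Hence the spaces of nonoverlapping intervals are orthogonal with respect to $[\cdot,\cdot]$.

The form is coercive on $\mathcal V_W$. For compactly supported $u$ we can therefore define $P_Wu\in\mathcal V_W$ by $[P_Wu,v]=[u,v]$ for all $v\in\mathcal V_W$. Then $P_Wu$ depends only on $u|_W$, and for all compactly supported $u,v$,
\begin{align}\label{symm}
[P_Wu,v]=[P_Wu,P_Wv]=[u,P_Wv].
\end{align}
We average over all positions of the window $W_\theta:=[\theta,\theta+\eta]$ and define
\begin{align}\label{defK}
K:=I-\frac1\eta\int_\R P_{W_\theta}\,d\theta=\frac1\eta\int_0^\eta\Big(I-\sum_{l\in\mathbb Z}P_{W_{\theta+l\eta}}\Big)d\theta.
\end{align}
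Both $K$ and $\mathcal G(I-K)$ are averages of uniformly bounded block diagonal operators. They are thus bounded on $L^2(\R)$, and they enlarge supports by at most $\eta$ on each side. They also commute with translations. The splitting is
\begin{align*}
\mathcal G=\mathcal G_1+\mathcal G_2,\qquad\mathcal G_1:=\mathcal GK^j,\qquad\mathcal G_2:=\mathcal G(I-K)(I+K+\ldots+K^{j-1}).
\end{align*}

\emph{The part $\mathcal G_2$.} This operator is bounded on $L^2(\R)$ and is the convolution with a distribution supported in $[-j\eta,j\eta]=[-\frac14,\frac14]$. By (\ref{symm}), $K$ is symmetric with respect to $[\cdot,\cdot]$, and
\begin{align*}
[(I-K)u,u]=\frac1\eta\int_\R[P_{W_\theta}u,P_{W_\theta}u]\,d\theta\geq0.
\end{align*}
This holds for every compactly supported $u$, however long its support is. Since $j$ is odd, the polynomial $1+x+\ldots+x^{j-1}$ is positive on $\R$. There it equals $|w(x)|^2$ for a complex polynomial $w$. Consequently,
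\begin{align}\label{positive}
\langle\mathcal G_2u,u\rangle=[(I-K)w(K)u,w(K)u]\geq0.
\end{align}

\emph{The part $\mathcal G_1$.} Let $\mathcal H$ be $L^2(0,2)$ with the inner product $[\cdot,\cdot]$. Define $\tilde K$ on $\mathcal H$ by the last expression in (\ref{defK}), with every window intersected with $[0,2]$. For each $\theta$, at most $8j+1$ windows contribute. The integrand is therefore an orthogonal projection in $\mathcal H$ of rank at most $2n(8j+1)\leq N/2$. So $\tilde K$ is self-adjoint, with eigenvalues $1\geq\kappa_1\geq\kappa_2\geq\ldots\geq0$ and $\sum_i\kappa_i\leq N/2$.

We have $\tilde Ku=Ku$ if $u$ is supported in $[\eta,2-\eta]$. It follows that $\tilde K^ju=K^ju$ if $u$ is supported in $J:=[\frac14,\frac74]$. Hence the compression of $\mathcal G_1$ to $L^2(J)$ equals $\iota^*\tilde K^j\iota$, where the inclusion $\iota:L^2(J)\to\mathcal H$ has norm at most $\sqrt3$. This compression is positive semidefinite, with eigenvalues $\lambda_i\leq3\kappa_i^j$. Now (\ref{eigs}) follows from $\kappa_{N+1}<\frac12$ and from $\min\{\kappa^j,2^{-j}\}\leq2^{1-j}\kappa$ for $\kappa\in[0,1]$.

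In particular, the compression is a Hilbert--Schmidt operator. On $(-\frac32,\frac32)$, the convolution kernel of $\mathcal G_1$ is therefore a locally square integrable function $z_1$. This proves (a). It follows that $\mathcal G_2u=(D+D^*)u+z_2*u$, where $z_2=z-z_1$ is supported in $[-\frac14,\frac14]$. Then (b) is (\ref{positive}).
\end{proof}

We can now treat the special case of the main result in which no singular value is discarded.

\begin{lemma}\label{lemspecial}
Let $G$ be a real system of order at most $n$, $n\geq1$, that is passive on $[0,2T]$, and let $0<\varepsilon\leq\frac12$. Then there is a real, passive and asymptotically stable system $\hat G$ of order at most $c\,n\log(n/\varepsilon)$ with $\|G-\hat G\|_{[0,T]}\leq\varepsilon\|G\|_{[0,2T]}$.
\end{lemma}
\begin{proof}
We may assume $\|G\|_{[0,2]}=1$. Replacing $D$ by $D+\frac\varepsilon2I$ causes an error of $\frac\varepsilon2$ and makes Lemma \ref{lemsplit} applicable. We approximate its two parts separately.

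Let $\phi\geq0$ be an even mollifier with integral one and small support. The kernel $\phi*z_1*\phi$ is smooth on $[-\frac54,\frac54]$ and as close to $z_1$ in $L^1(0,1)$ as we wish. Its operator on an interval of length $\frac54$ arises from that in Lemma \ref{lemsplit}(a) by multiplication with a contraction and its adjoint. It is thus positive semidefinite and satisfies (\ref{eigs}). Lemma \ref{lemlossless} gives $\hat z_1(t)=\hat V^*\expn^{-\hat Xt}\hat V$ of order at most $N$ with
\begin{align*}
\|z_1-\hat z_1\|_{L^1(0,1)}\leq c\,N2^{-j/2}.
\end{align*}
The system with impulse response $\hat z_1$ and zero feedthrough is passive, because $\hat X$ is skew-Hermitian.

The kernel of $\Gamma_\infty[z_2]$ is supported in $[0,\frac14]^2$, where it is that of $\Gamma_{1/4}[h]-\Gamma_{1/4}[z_1]$. The first term has rank at most $n$. Up to a reflection, the second is an off-diagonal block of the operator in Lemma \ref{lemsplit}(a). So the singular values of $\Gamma_\infty[z_2]$ beyond the first $n+N$ sum to at most $\sum_{i>N}\lambda_i\leq\gamma N$. Lemma \ref{lemaak} gives $\hat z_2$ of order at most $2(n+N)$ with
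\begin{align*}
\rho:=\|z_2-\hat z_2\|_{L^1(0,\infty)}\leq8\gamma N.
\end{align*}
By Lemma \ref{lemsplit}(b), the system with feedthrough $D+\rho I$ and impulse response $\hat z_2$ is passive.

The sum of the two systems is passive and has order at most $c\,nj$. Its error on $[0,1]$ is at most $\frac\varepsilon2+c\,nj2^{-j/2}$, which is below $\frac34\varepsilon$ for some odd $j\leq c\log(n/\varepsilon)$. Averaging with the complex conjugate system makes it real. This preserves passivity and the error bound, and at most doubles the order.

All poles now lie in the closed left half-plane. Finally, we multiply the impulse response by $\expn^{-\nu t}$ with a small $\nu>0$. This gives asymptotic stability and changes the error arbitrarily little. It preserves passivity, since it shifts the argument of the positive real transfer function from $s$ to $s+\nu$.
\end{proof}

Combining this with Theorem \ref{thmuniversal} gives the main result.

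\begin{theorem}\label{thmmain}
Let $G$ be a system (\ref{system}), $T>0$, $r\geq1$ and $0<\varepsilon\leq\frac12$.
\begin{itemize}
\item[(i)] If $G$ is passive on $[0,2T]$, there is a real, passive and asymptotically stable ROM $\hat G$ of order at most $c\,r\log(r/\varepsilon)$ whose output $\hat y$ satisfies, for all inputs $u$,
\begin{align}\label{mainbound}
\|y-\hat y\|_{L^2_T}\leq\Big(c\sum_{i>r}\sigma_{T,i}+\varepsilon\|G\|_{[0,2T]}\Big)\|u\|_{L^2_T}.
\end{align}
\item[(ii)] For arbitrary $G$, there is a real and asymptotically stable ROM $\hat G$ of order at most $c\,r\log(r/\varepsilon)$ that satisfies (\ref{mainbound}) and $\|\hat G\|_{\mathcal H_\infty}\leq\|G\|_{[0,2T]}$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\beta:=\|G\|_{[0,2]}>0$. Let $G_0$ be the ROM of Theorem \ref{thmuniversal} and put $\delta:=\|G-G_0\|_{[0,2]}\leq c\,\tau_{1,r}$.

(i) The system $G_0+\delta I$ is passive on $[0,2]$, and its gain there is at most $\beta+2\delta$. Applying Lemma \ref{lemspecial} to it gives a ROM with error at most $2\delta+\varepsilon(\beta+2\delta)$.

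(ii) The system $G_1:=G_0/(\beta+\delta)$ satisfies $\|G_1\|_{[0,2]}\leq1$ and $\|G-\beta G_1\|_{[0,2]}\leq2\delta$. Hence
\begin{align*}
Z:=\begin{bmatrix}\frac12I&0\\G_1&\frac12I\end{bmatrix}
\end{align*}
is passive on $[0,2]$, with gain at most $\frac32$. Lemma \ref{lemspecial} with $\varepsilon/6$ gives a passive system $\hat Z$ of order at most $c\,r\log(r/\varepsilon)$ with $\|Z-\hat Z\|_{[0,1]}\leq\varepsilon/4$. Consider the Cayley transform
\begin{align*}
S(Z):=(Z-\tfrac12I)(Z+\tfrac12I)^{-1}=I-(Z+\tfrac12I)^{-1},
\end{align*}
which does not increase the order. On any horizon on which a system is passive, this inverse has gain at most $2$ and the transform has gain at most $1$. The resolvent identity gives $\|S(Z)-S(\hat Z)\|_{[0,1]}\leq\varepsilon$.

The lower left block of $S(Z)$ is $G_1$. Let $\hat G$ be a minimal realization of $\beta$ times the lower left block of $S(\hat Z)$. Its error is at most $2\delta+\varepsilon\beta$. Its gain is at most $\beta$ on every horizon, so it is asymptotically stable with $\|\hat G\|_{\mathcal H_\infty}\leq\beta$.
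\end{proof}

A suitable choice of $\varepsilon$ leaves only the truncated singular values in the bound.

\begin{corollary}
If $\tau_{T,r}>0$, both parts of Theorem \ref{thmmain} hold with ROMs of order at most $c\,r\log\big(r(2+\|G\|_{[0,2T]}/\tau_{T,r})\big)$ and with the bound
\begin{align*}
\|y-\hat y\|_{L^2_T}\leq c\,(\sigma_{T,r+1}+\ldots+\sigma_{T,n})\|u\|_{L^2_T}.
\end{align*}
\end{corollary}
\begin{proof}
Take $1/\varepsilon=2+\|G\|_{[0,2T]}/\tau_{T,r}$.
\end{proof}

\section{Examples and lower bounds}\label{seclower}

Both examples rest on the following inequality. Let $H$ be a possibly complex scalar system with impulse response $f$ and any feedthrough. Let $F$ be continuous on $\R$ and supported in $[0,1]$, with $\cF F\in L^1$. Then
\begin{align}\label{test}
\Big|\int_0^1fF\,dt\Big|\leq\frac1{2\pi}\|\cF F\|_{L^1}\|H\|_{[0,1]}.
\end{align}
Indeed, the Riesz factorization in the Hardy space gives $F(1-\cdot)=u*v$ with $u,v\in L^2(0,\infty)$ and $\|u\|\|v\|=\|\cF F\|_{L^1}/2\pi$. Since $F(0)=0$, the integral in (\ref{test}) equals $\int_0^1(Hu)(t)v(1-t)\,dt$.

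The first example shows that the logarithm in Theorem \ref{thmmain} is already forced by stability.

\begin{theorem}\label{thmlower}
Let $T>0$, $r\geq1$, $\tau>0$ and $0<\varepsilon\leq\expn^{-16}$. There is an asymptotically stable real system $G$ with $m=p=1$, $\|G\|_{\mathcal H_\infty}\leq1$ and $\tau_{T,r}\leq\tau$ that has the following property. Every ROM $\hat G$ without poles in the open right half-plane and with $\|G-\hat G\|_{[0,T]}\leq\varepsilon$ has order larger than $\frac1{16}r\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Let $\lambda:=\frac14\log(1/\varepsilon)\geq4$. Choose a real, smooth and compactly supported function $g$ on $[0,\infty)$ with $\|g\|_{L^1}\leq\frac12$ and $g(t)=\frac\lambda4\expn^{\lambda(t-2)}$ on $[0,2]$. The operator $\Gamma_\infty[g]$ is nuclear. By Lemma \ref{lemaak}, there is a real and asymptotically stable system with impulse response $g_1$ such that
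\begin{align*}
\|g-g_1\|_{L^1}\leq2\|\Gamma_\infty[g-g_1]\|_*\leq\min\{\tau,\varepsilon\}/r.
\end{align*}
Put $\omega_l:=(l-\frac{r+1}2)\omega$ for $l=1,\ldots,r$. Let $G_\omega$ have zero feedthrough and the real impulse response $g_1(t)\sum_l\expn^{i\omega_lt}$. The transfer function of $g_1$ is bounded by $\frac34$ and vanishes at infinity. Thus $\|G_\omega\|_{\mathcal H_\infty}\leq1$ for large $\omega$. Since $\Gamma_1[g]$ has rank one, we also have $\tau_{1,r}\leq\tau$.

Suppose that, for arbitrarily large $\omega$, there is a ROM as in the statement with order at most $r\lambda/4$ and impulse response $\hat h$. On $[0,1]$, it is within $2\varepsilon$ of the system with impulse response $g(t)\sum_l\expn^{i\omega_lt}$. For some $l$, at most $\nu:=\lfloor\lambda/4\rfloor$ of its poles $\mu$, counted with multiplicity, satisfy $|\operatorname{Im}\mu-\omega_l|<\omega/2$. Multiplying all impulse responses by $\expn^{-i\omega_lt}$ does not change gains, so we may assume $\omega_l=0$.

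Let $\phi$ be the convolution of $\nu+2$ copies of $\lambda1_{[0,1/\lambda]}$ with a fixed smooth probability density supported in $(0,\frac14)$. Then $\phi\in C_c^\infty(0,1)$ and $|\cF\phi(\xi)|\leq\min\{1,2\lambda/|\xi|\}^{\nu+2}$. With the product taken over all poles, define
\begin{align*}
F:=\prod_\mu\frac{-\partial_t-\mu}{\lambda-\mu}\,\phi=\prod_\mu\Big(1-\frac{\partial_t+\lambda}{\lambda-\mu}\Big)\phi.
\end{align*}
Integration by parts gives $\int\hat hF\,dt=0$ and $\int gF\,dt=\int g\phi\,dt\geq\frac\lambda4\expn^{-2\lambda}$.

All poles satisfy $|\lambda-\mu|\geq\lambda$. Hence $F$ is bounded in $C^1$ uniformly in $\omega$, and the other $r-1$ frequencies contribute $O(1/\omega)$ when integrated against $F$. All but at most $\nu$ poles satisfy $|\lambda-\mu|\geq\omega/2$. Therefore, as $\omega\to\infty$,
\begin{align*}
\|\cF F\|_{L^1}\leq\int_\R(2+|\xi|/\lambda)^\nu\min\{1,2\lambda/|\xi|\}^{\nu+2}d\xi+o(1)\leq8\lambda4^\nu+o(1).
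\end{align*}
Now (\ref{test}) yields $\frac\lambda4\expn^{-2\lambda}\leq\frac8\pi\lambda4^{\lambda/4}\expn^{-4\lambda}$, which is false for $\lambda\geq4$. So $G=G_\omega$ has the required property for large $\omega$.
\end{proof}

The system $I+G$ is passive, has gain at most $2$, and has the same time-limited singular values as $G$. Since $\tau$ is arbitrary, the order in both parts of Theorem \ref{thmmain} is optimal up to a constant factor for $\varepsilon\leq\min\{1/r,\expn^{-16}\}$.

The second example concerns ROMs of order exactly $r$, with no stability requirement.

\begin{proposition}\label{propexact}
For every $T>0$ and every even $r\geq2$, there is an asymptotically stable real system of order $r+1$, with one input and two outputs, such that every ROM of order at most $r$ satisfies
\begin{align*}
\|G-\hat G\|_{[0,T]}\geq c\,\frac{r^{1/4}}{\log r}\,\tau_{T,r}>0.
\end{align*}
\end{proposition}
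\begin{proof}
Multiplying impulse responses by $\expn^{-t}$ changes gains on $[0,1]$ by at most the factor $\expn$ and does not increase the singular values. It is thus enough to give an example with poles in the closed left half-plane. Let $r=2N$, $\alpha:=\sqrt N$ and $h:=(Mh_1,h_2)^\top$ with a large parameter $M$, where
\begin{align*}
h_1(t):=\sum_{1\leq|k|\leq N}\expn^{2\pi ikt},\qquad h_2(t):=\alpha\expn^{-\alpha t}.
\end{align*}
The minimal order is $r+1$. We restrict $\Gamma_1[h]$ to inputs orthogonal to the $r$ exponentials in $h_1$. The Fourier expansion of $h_2$ then gives
\begin{align*}
0<\tau_{1,r}^2=\sigma_{1,r+1}^2\leq\frac1{2\alpha}\Big(1+\sum_{|k|>N}\frac{\alpha^2}{4\pi^2k^2}\Big)\leq N^{-1/2}.
\end{align*}
It remains to bound the error from below by $c/\log r$ for large $M$.

Consider ROMs of order $r$ with errors $\varepsilon_M\leq1$ along a sequence $M\to\infty$. Both components of the impulse response of such a ROM solve $q_M(\partial_t)\hat h_i=0$, where $q_M$ is its characteristic polynomial, scaled to have a unit coefficient vector. By (\ref{test}), $\hat h_1/M\to h_1$ as distributions on $(0,1)$. Every limit point $q$ of the $q_M$ therefore satisfies $q(\partial_t)h_1=0$. It follows that the roots of $q_M$ converge to the $r$ numbers $2\pi ik$, $1\leq|k|\leq N$.

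Let $\omega:=2\pi(N+1)$ and $F(t):=(1-\cos\omega t)1_{[0,1]}(t)$. This function is orthogonal to the exponentials in $h_1$, and $\int h_2F\,dt\geq\frac12$. Moreover,
\begin{align*}
\|\cF F\|_{L^1}=\int_\R\frac{2\omega^2|\sin(\xi/2)|}{|\xi|\,|\xi^2-\omega^2|}\,d\xi\leq c\log r.
\end{align*}
Fix functions $\psi_k\in C_c^\infty(0,1)$ biorthogonal to the exponentials in $h_1$. Since the roots converge, there are coefficients $a_{k,M}\to0$ such that $F_M:=F+\sum_ka_{k,M}\psi_k$ annihilates the kernel of $q_M(\partial_t)$. Applying (\ref{test}) to $h_2-\hat h_2$ and $F_M$ gives $\liminf\varepsilon_M\geq c/\log r$.
\end{proof}

\section{Conclusions}

The time-limited singular values control the achievable finite-time error of every linear time-invariant system with an absolute constant, provided that the order is increased by a constant factor. At order exactly $r$ this fails already for two outputs. For an additional relative error $\varepsilon$, a further factor $O(\log(r/\varepsilon))$ in the order gives an asymptotically stable ROM that inherits either passivity or a gain bound from the full model. This factor is optimal up to a constant for $\varepsilon\leq\min\{1/r,\expn^{-16}\}$. We have not optimized the constants, and turning the constructions into an efficient large-scale algorithm remains open.

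\appendix

\section{Classical results}

We collect the three classical results used above. The first is Pontryagin's invariant subspace theorem.

\begin{lemma}\label{lempontryagin}
Let $M$ be a bounded, boundedly invertible, self-adjoint operator on a complex Hilbert space, with a negative spectral subspace of finite dimension $\kappa$. Let $L$ be self-adjoint and possibly unbounded. Then the domain of $L$ contains a subspace $\mathcal N$ of dimension $\kappa$ such that $L\mathcal N\subset M\mathcal N$ and $\langle Mw,w\rangle\leq0$ for all $w\in\mathcal N$.
\end{lemma}
\begin{proof}
The operator $M^{-1}L$ is self-adjoint in the Pontryagin space with inner product $\langle M\cdot,\cdot\rangle$. It therefore has a nonpositive invariant subspace of dimension $\kappa$ in its domain, see \cite{pontryagin} or \cite[Chapter IX]{bognar}.
\end{proof}

\begin{lemma}\label{lemkrein}
Let $z$ be a continuous $m\times m$ Hermitian kernel whose operator on an interval of length $\ell$ is positive semidefinite. Then there are a Hilbert space $\mathcal K$, a skew-adjoint operator $X$ in $\mathcal K$ and a linear map $V:\C^m\to\mathcal K$ such that $z(t)=V^*\expn^{-Xt}V$ for $|t|\leq\ell$.
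\end{lemma}
\begin{proof}
By Krein's theorem \cite{krein}, in the operator-valued form of \cite{bakonyi}, $z$ has a positive definite extension to $\R$. The extension is continuous because it is continuous at zero. The theorems of Naimark and Stone give the representation.
\end{proof}

\begin{lemma}\label{lemaak}
Let $g\in L^1((0,\infty);\C^{p\times m})$ and $n\geq1$. Suppose that the singular values $s_i$ of $\Gamma_\infty[g]$ satisfy $\sum_{i>n}s_i\leq\tau$. Then there is a function $\hat g$ of order at most $2n$, with a Hurwitz state matrix, such that
\begin{align*}
\|g-\hat g\|_{L^1(0,\infty)}\leq2\|\Gamma_\infty[g-\hat g]\|_*\leq8\tau.
\end{align*}
\end{lemma}
\begin{proof}
The first inequality holds for every nuclear Hankel operator \cite[Section 2]{gcp}. The matrix-valued Adamyan--Arov--Krein and Kronecker theorems \cite[Chapters 2 and 4]{peller} give such a $\hat g$ with $\|\Gamma_\infty[g-\hat g]\|=s_{2n+1}\leq\tau/n$. So the first $3n$ singular values of the difference sum to at most $3\tau$. Since $\Gamma_\infty[\hat g]$ has rank at most $2n$, the remaining ones sum to at most $\tau$.
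\end{proof}

\end{document}
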